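# The Degree of Diagonal Lyapunov Certificates for Non-Square Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-square matrix whose columns are grouped into control loops is individually Volterra-Lyapunov stable if every choice of one column per loop gives a Volterra-Lyapunov stable square matrix. A diagonal Lyapunov matrix then exists for every allocation of gain among the inputs of each loop. This note asks how high its degree must be, as a polynomial in the allocation. For $r$ loops with two inputs and any number of loops with one input, we prove that the worst-case degree is exactly $2^r-1$. We also construct, for every large $m$, an example with $m$ rows and at most two inputs per loop that requires degree $m^{\Omega(\log m/\log\log m)}$. By contrast, a non-diagonal Lyapunov matrix of degree below $m(m+1)/2$ always exists.

## 1 INTRODUCTION

Diagonal Lyapunov functions are a basic tool for systems whose components are tuned independently. For a square matrix, one such function proves stability under every positive diagonal scaling [1]. In decentralized process control, this allows integral loops to be detuned separately [2].

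When a loop has several actuators, the gain matrix is non-square, and the division of gain within each loop also matters. Su [3] treated the case in which all square selections of columns share a diagonal Lyapunov matrix. Tong and Su [4, 5] showed that a separate diagonal matrix for each selection is enough. Their proof combines these matrices one loop at a time, and the resulting nested expressions grow rapidly. It is natural to ask whether a better proof would give a much simpler formula.

The answer determines the degree needed in a search for polynomial Lyapunov matrices. Bliman [6] proved that strictly feasible linear matrix inequalities depending continuously on a parameter in a compact set have polynomial solutions, without bounding the degree. For full Lyapunov matrices, upper bounds follow from the Lyapunov equation [7, 8], but that equation does not preserve diagonal structure. The lower bounds in [9, 10] concern degree in the state variables of switched systems. We know of no earlier study of the parameter degree in the setting of [4].

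We prove two results for individually Volterra-Lyapunov stable matrices with at most two inputs per loop. First, if $r$ loops have two inputs and the number of rows is unrestricted, the worst-case degree is exactly $2^r-1$. The upper bound is a degree count for the elimination of Tong and Su. Our contribution is the matching lower bound, which applies to every diagonal polynomial solution, however it is obtained. Second, the required degree can be superpolynomial in the dimension of the matrix. The examples have entries of widely different magnitudes, and no bound on their conditioning is claimed.

## 2 GAIN-DEPENDENT CERTIFICATES FOR NON-SQUARE MATRICES

Let the columns of $A\in\mathbb R^{m\times n}$ be divided into $m$ loops:
$$A=[\boldsymbol a_{1,1},\dots,\boldsymbol a_{1,p_1},\ \dots,\ \boldsymbol a_{m,1},\dots,\boldsymbol a_{m,p_m}].$$
A loop is *redundant* if $p_i\ge2$. We number the redundant loops $1,\dots,r$.

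An *allocation* is a family $t_{i,j}\ge0$ with $\sum_jt_{i,j}=1$ for each $i$. Let $A(t)$ be the square matrix with $i$-th column $\sum_jt_{i,j}\boldsymbol a_{i,j}$. The $N=\prod_ip_i$ matrices obtained by giving all the weight in each loop to one input are the *squared matrices* of $A$. For a loop with two inputs, we write the weights as $(1-t_i,t_i)$.

**Definition 1** ([3, 4]). A square matrix $B$ is *Volterra-Lyapunov stable* if $BD+DB^T\succ0$ for some diagonal $D\succ0$. The matrix $A$ is *individually Volterra-Lyapunov stable* if each of its squared matrices is Volterra-Lyapunov stable.

**Definition 2.** A *certificate* for $A$ is a diagonal matrix $D(t)$, polynomial in the free coordinates $t_{i,j}$ with $j\ge2$, such that
$$D(t)\succ0,\qquad A(t)D(t)+D(t)A(t)^T\succ0\tag{1}$$
for every allocation. The least total degree of a certificate is denoted by $\delta(A)$.

When all loops are in service, the matrix $AEK$ of [4] equals $A(t)G$, where the positive diagonal matrix $G$ contains the total loop gains. A certificate gives the Lyapunov function $x^TGD(t)^{-1}x$ for $\dot x=-AEKx$. The simultaneous condition of [3] is the case $\delta(A)=0$.

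We begin by writing the elimination of [4] without denominators.

**Lemma 1.** If $A$ is individually Volterra-Lyapunov stable and $r\ge1$, then
$$\delta(A)\le1+p_1+p_1p_2+\dots+p_1\cdots p_{r-1}.$$

**Proof.** We use induction on $r$. With no redundant loops, a constant certificate exists.

Let $A^j$ be obtained by keeping only input $j$ in loop 1. Suppose that each $A^j$ has a certificate $D^j$ of degree at most $g$. Put $\lambda_j=D^j_{11}$ and $\gamma_j=t_{1,j}\prod_{k\ne j}\lambda_k$, and define
$$D_{11}=\prod_j\lambda_j,\qquad D_{ii}=\sum_j\gamma_jD^j_{ii}\quad(i>1).$$
Comparing columns gives $A(t)D=\sum_j\gamma_jA^j(t)D^j$. At every allocation the $\gamma_j$ are non-negative and not all zero, so (1) holds. The degree is at most $1+p_1g$, which gives the stated bound. ∎

From now on, every redundant loop has two inputs. To obtain lower bounds, we identify inequalities that a suitable matrix $A$ can impose on its certificates.

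**Definition 3** (Gain system). A *gain system* has a parameter $t\in[0,1]^r$ and positive variables $d_1,\dots,d_q$, where $q\ge r$. A *term* is an expression
$$\big(\theta(1-t_i)+\theta't_i\big)d_i\quad(i\le r),\qquad\text{or}\qquad\theta d_i\quad(i>r),$$
with constants $\theta,\theta'>0$. The system consists of finitely many constraints of the forms
$$T_1+\dots+T_k\le T_0,\qquad\frac1{T_1}+\dots+\frac1{T_k}\le\frac1{T_0},\tag{2}$$
where the $T_j$ are terms. Its *size* is $q$ plus the number of occurrences of terms in the constraints. A *vertex* is a point $t\in\{0,1\}^r$.

Any positive multiple of a solution is a solution. Two systems are *disjoint* if they share no variables or parameters.

**Lemma 2.** Suppose that a gain system has a solution at every vertex. Let $\mathcal O\subset[0,1]^r\times\mathbb R_{>0}^q$ be relatively open and invariant under positive scaling of $d$. Assume that $\mathcal O$ contains every pair $(t,d)$ for which $d$ is a solution at $t$.

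Then there is an individually Volterra-Lyapunov stable $A\in\mathbb R^{m\times(m+r)}$, with $r$ two-input loops and with $m$ at most five times the size of the system, that has the following property. Whenever a diagonal matrix $D$ satisfies (1) at a point $t$, we have $(t,D_{11},\dots,D_{qq})\in\mathcal O$.

**Proof.** Fix one solution at each vertex. Add the constraints $d_i\le\Lambda d_1$ and $d_1\le\Lambda d_i$, with $\Lambda$ large enough to retain these solutions. This multiplies the size by at most five.

Take one loop for each variable, giving two inputs to the first $r$. Take a further single-input loop $c$ for each occurrence of a term. Denote the corresponding entries of $D$ by $d_i$ and $x_c$. For $L>1$ put $\rho=1-1/L$, and define $A(t)$ as follows.

- All diagonal entries are 1.
- If $c$ is an occurrence of a term $T$ in the variable $d_i$, then $A(t)_{ci}=LT/d_i$ and $A(t)_{ic}=-L$.
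- Let $c_0,\dots,c_k$ be the occurrences in one constraint (2). For $1\le j\le k$, set $A(t)_{c_0c_j}=2\rho$ if the constraint has the first form, and $A(t)_{c_jc_0}=2\rho$ if it has the second.
- All other entries are zero.

Column $i\le r$ is an affine function of $t_i$ alone, and the other columns are constant. Hence these rules define a matrix $A$ of the required shape.

Put $S=A(t)D+DA(t)^T$. Its diagonal entries are $2d_i$ and $2x_c$. For an occurrence $c$ of a term $T$ in $d_i$, we have $S_{ci}=L(T-x_c)$. By a Schur complement, the principal block belonging to a constraint is positive definite exactly when
$$\rho^2\sum_{j=1}^kx_{c_j}<x_{c_0},\qquad\text{respectively}\qquad\rho^2\sum_{j=1}^k\frac1{x_{c_j}}<\frac1{x_{c_0}}.\tag{3}$$
At a vertex, use the chosen solution and set each $x_c$ equal to its term. Then $S$ is block diagonal and (3) holds. Thus $A$ is individually Volterra-Lyapunov stable for every $L>1$.

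Conversely, suppose that $S\succ0$ at some $t$. Then (3) holds, and the $2\times2$ principal minors give
$$L^2(T-x_c)^2<4d_ix_c\le4Tx_c/\theta_{\min},$$
where $\theta_{\min}$ is the least coefficient in any term. Therefore $x_c/T\to1$ uniformly as $L\to\infty$, and $d$ satisfies (2) up to factors tending to 1.

If no $L$ had the stated property, we would obtain such pairs $(t,d)\notin\mathcal O$ with $d_1=1$ along a sequence $L\to\infty$. The added constraints keep $d$ in a compact subset of $\mathbb R_{>0}^q$. A subsequence then converges to an exact solution outside $\mathcal O$, a contradiction. ∎

We next construct gain systems whose solutions must change behavior many times along a monomial curve.

A *word* $w$ is a finite sequence of signs $w_k=\pm1$. Its length is $|w|$, its prefix of length $k$ is $w|k$, and concatenation is written by juxtaposition. For $0<\kappa<1/100$, define
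$$c_w=\sum_{k=1}^{|w|}w_k\kappa^k,\qquad I_w=c_w+\kappa^{|w|+1}[-2,2],\qquad J_w=c_w+\kappa^{|w|+1}\left[-\tfrac12,\tfrac12\right].$$
The intervals $I_{w-}$, $J_w$ and $I_{w+}$ are disjoint subsets of $I_w$. Consequently, all the intervals $J_w$ are pairwise disjoint.

The coefficients of our systems will depend on a large number $R$. Each two-input loop is assigned an *exponent* $\nu_i\ge1$. For $\tau\in I_\emptyset$ and $l\ge0$, put
$$\mathcal B(\tau)=\prod_{i=1}^r\big[R^{\nu_i(\tau-1)},\,2R^{\nu_i(\tau-1)}\big],\qquad\varepsilon_l=R^{-\kappa^{l+1/2}}.$$
For large $R$, the box $\mathcal B(\tau)$ lies in $(0,1)^r$. Note that $\varepsilon_l$ increases with $l$.

Each construction uses finitely many numbers $e\ge1$, called *slopes*, which are chosen first. We then fix $\kappa$ so small that
$$11e\sqrt\kappa\le1,\qquad(1-2\kappa)e-\frac{e'}{1-\kappa}\ge\sqrt\kappa\tag{4}$$
for every slope $e$ and every pair of slopes $e>e'$. Finally, we let $R\to\infty$. In estimates on solutions, the constants in $O(\cdot)$ and $\asymp$ are independent of $R$, $\tau$, $t$ and the solution. In estimates on size, they are absolute.

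**Definition 4** (Probe). A *probe of level $l$ and slope $e$* is a gain system with three distinguished terms $U,V,W$ such that:

(P1) At every vertex there is a solution with $U+V=W$.

(P2) If $|\xi|=l$, $\tau\in I_\xi$ and $t\in\mathcal B(\tau)$, then every solution at $t$ satisfies
$$V/U\asymp R^{e(\tau-c_\xi)},\qquad0\le W-U-V\le O(\varepsilon_l)\min(U,V).$$

Thus $V/U$ records what remains of $\tau$ after its first $l$ signs have been removed. One two-input loop with exponent $e$ and no constraints is a probe of level 0 and slope $e$. Indeed, take
$$U=d_1,\qquad V=\big(R^{-e}(1-t_1)+R^et_1\big)d_1,\qquad W=U+V.\tag{5}$$
Then $R^{e\tau}\le V/U\le3R^{e\tau}$ on $\mathcal B(\tau)$.

The next construction reads $b$ further signs of $\tau$. It uses the familiar "big-$M$" device of integer programming to relax the constraints belonging to incorrect prefixes.

**Definition 5** (Decoder). Take disjoint probes $(U_j,V_j,W_j)$, $1\le j\le b$, of level $l$ and slopes $e_1>\dots>e_b\ge1$. Add a variable $h$, variables $y_w,z_w$ for $1\le|w|\le b$, and variables $Z_w$ for $0\le|w|<b$. For $1\le k<b$ and $|w|=j-1<b$, put
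$$M_k=4R^{e_{k+1}\kappa^{l+k}/(1-\kappa)},\qquad\alpha_w=R^{e_j\kappa^lc_w/2},$$
$$P_w=\sum_{k=1}^{|w|}M_k\Big(1-\frac{z_{w|k}}h\Big),\qquad Q_w=\sum_{k=1}^{|w|}M_k\Big(1-\frac h{y_{w|k}}\Big).$$
For $1\le|w|\le b$, impose
$$h\le y_w,\qquad\frac1{y_w}+\frac1{z_w}\le\frac2h.\tag{6}$$
For $|w|=j-1<b$, impose
$$\frac1{y_{w-}}+\frac1{y_{w+}}\le\frac5{3h},\tag{7}$$
$$Z_w\le\alpha_w(W_j-V_j)+\alpha_w^{-1}(W_j-U_j),\qquad\frac h{Z_w}\le1+Q_w,\tag{8}$$
$$y_{w-}+\alpha_wU_j\le(2+P_w)h,\qquad y_{w+}+\alpha_w^{-1}V_j\le(2+P_w)h.\tag{9}$$
The resulting system is a *decoder of level $l$ and depth $b$*. We write $f_w=y_w/h-1$.

These constraints have the forms (2): divide the second inequality in (8) by $h$, and move all negative summands to the left. The size added to that of the probes is $O(b2^b)$.

**Lemma 3.** A decoder of level $l$ and depth $b$ has the following properties.

(i) At every vertex there are a solution and a word $s$ of length $b$ such that $(y_w,z_w)=(h,h)$ if $w$ is a prefix of $s$, and $(y_w,z_w)=(3h/2,3h/4)$ otherwise.

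(ii) Every solution satisfies $f_w\ge0$ and $1-z_w/h\le f_w$.

(iii) If $|\xi|=l$, $|w|=j-1<b$, $\tau\in I_{\xi w}$ and $t\in\mathcal B(\tau)$, then every solution at $t$ satisfies
$$f_{w\sigma}=O\big(\min\{1,R^{-\sigma e_j(\tau-c_{\xi w})}\}\big),\qquad\sigma=\pm1.$$

**Proof.** See Appendix A. ∎

Each of the transitions in (iii) contributes to the degree of a certificate. We count them by replacing a polynomial with its largest monomial on a logarithmic scale, a standard idea in tropical geometry [11].

**Lemma 4.** Consider a decoder of level $l$ and depth $b$ whose loop exponents are at most $\nu$. There is an individually Volterra-Lyapunov stable matrix $A$, with the same number of two-input loops and with $m$ at most five times the size of the decoder, such that
$$\delta(A)\ge\frac{2^l(2^b-1)}{\nu}.$$

**Proof.** There are $H=2^l(2^b-1)$ words $\xi w$ with $|\xi|=l$ and $|w|<b$. For each of them, let $\tau$ be the midpoint or an endpoint of $J_{\xi w}$. By Lemma 3, (7) and $e_j\ge1$, every solution at $t\in\mathcal B(\tau)$ satisfies
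$$|f_{w\sigma}|<C\min\{1,R^{-\sigma(\tau-c_{\xi w})}\}\quad(\sigma=\pm1),\qquad\max(f_{w-},f_{w+})>\tfrac16,\tag{10}$$
where $C$ is independent of $R$.

These are finitely many strict inequalities, each required on a closed set of parameters. For each large $R$, they therefore define a relatively open, scale-invariant set $\mathcal O$ containing all solutions. Lemmas 2 and 3(i) give a matrix $A_R$ all of whose certificates satisfy (10).

Let $g$ be the largest integer strictly below $H/\nu$. Suppose that $A_R$ has a certificate of degree at most $g$ for arbitrarily large $R$. Its entries $h$ and $y_w$ are then polynomials in $t$.

For a nonzero polynomial $F=\sum_\mu F_\mu t^\mu$ of degree at most $g$, define
$$\varphi_F(\tau)=\max_{F_\mu\ne0}\Big(\log_R|F_\mu|+(\tau-1)\sum_i\nu_i\mu_i\Big).$$
This function is convex and piecewise linear, with derivative in $[0,\nu g]$. On polynomials of degree at most $g$, the maximum norm on $[1,2]^r$ is equivalent to the largest absolute coefficient. After rescaling the variables, this gives
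$$\log_R\max_{\mathcal B(\tau)}|F|=\varphi_F(\tau)+o(1),\tag{11}$$
uniformly in $F$ and $\tau$.

Fix $\xi w$ and write $J_{\xi w}=[c-\omega,c+\omega]$. Choose a point of $\mathcal B(c)$ at which $h$ is largest. By (10), there is a sign $\sigma$ such that $F=y_{w\sigma}-h$ exceeds $h/6$ at this point. Since $F=f_{w\sigma}h$, relations (10) and (11) yield
$$\begin{aligned}
\varphi_F(c)&\ge\varphi_h(c)-o(1),\\
\varphi_F(c-\sigma\omega)&\le\varphi_h(c-\sigma\omega)+o(1),\\
\varphi_F(c+\sigma\omega)&\le\varphi_h(c+\sigma\omega)-\omega+o(1).
\end{aligned}$$
Convexity of $\varphi_F$ now implies
$$\frac{\varphi_h(c+\omega)-\varphi_h(c)}\omega-\frac{\varphi_h(c)-\varphi_h(c-\omega)}\omega\ge1-o(1).$$
Thus the derivative of the convex function $\varphi_h$ increases by at least $1-o(1)$ across each of $H$ disjoint intervals. Its total increase is at most $\nu g<H$. This is a contradiction for large $R$. ∎

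A decoder has size exponential in its depth. To make the degree large relative to $m$, we use shallow decoders to raise the level of a probe.

**Lemma 5.** Take a probe of level $l+j-1$ and slope $e$, and a disjoint decoder of level $l$ and depth $j$ with $e_j\ge12e$. By adding $O(2^j)$ to their total size, one obtains a probe of level $l+j$ and slope $e$. No two-input loops are added.

**Proof.** See Appendix B. ∎

### 2.1 Illustrative Example

Let $r=2$, and let $\lambda^i_{jk}$ be the $i$-th entry of a diagonal Lyapunov matrix at the vertex $(j,k)\in\{0,1\}^2$. Eliminating loop 2 as in Lemma 1 gives
$$D^j_{22}=\lambda^2_{j0}\lambda^2_{j1},\qquad D^j_{ii}=(1-t_2)\lambda^2_{j1}\lambda^i_{j0}+t_2\lambda^2_{j0}\lambda^i_{j1}\quad(i\ne2).$$
Eliminating loop 1 then gives a certificate of degree at most three:
$$D_{11}=D^0_{11}D^1_{11},\qquad D_{ii}=(1-t_1)D^1_{11}D^0_{ii}+t_1D^0_{11}D^1_{ii}\quad(i\ne1).$$

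Now build a decoder from two probes (5) with slopes $5/4$ and $1$. The first forces a transition at $\tau=0$. The second forces a transition at $-\kappa$ when the first sign is negative, and another at $\kappa$ when it is positive. Lemma 4 gives a matrix with $\delta(A)\ge3/(5/4)>2$. For this matrix, no certificate of degree two exists.

### 2.2 The Degree Theorems

**Theorem 1.** Let $r\ge1$. Among all individually Volterra-Lyapunov stable matrices with $r$ two-input loops and any number of single-input loops,
$$\max_A\delta(A)=2^r-1=N-1.$$
The maximum is attained by a matrix with $O(r2^r)$ rows.

**Proof.** Lemma 1 gives $\delta(A)\le1+2+\dots+2^{r-1}=N-1$.

For the lower bound, choose $1+1/N\ge e_1>\dots>e_r\ge1$. Build a decoder of level 0 and depth $r$ from the probes (5) with these slopes. Its size is $O(r2^r)$. Lemma 4 gives a matrix with
$$\delta(A)\ge\frac{N-1}{1+1/N}>N-2.$$
Since $\delta(A)$ is an integer, the result follows. ∎

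**Theorem 2.** For every sufficiently large $m$, there is an individually Volterra-Lyapunov stable matrix with $m$ rows and at most two inputs per loop such that
$$\delta(A)\ge m^{(1/16-o(1))\log_2m/\log_2\log_2m}.$$

**Proof.** Fix $b\ge2$. We claim that for every $k\ge0$ and $e\ge1$ there is a probe of level $kb$ and slope $e$, with all loop exponents at most $16^ke$ and with size at most $S_k$, where
$$S_0=1,\qquad S_{k+1}=b^2S_k+C_0b2^b$$
for an absolute constant $C_0$.

For $k=0$, use (5). For the inductive step, start with a probe of level $kb$ and slope $e$. For $j=1,\dots,b$ in turn, build a decoder of level $kb$ and depth $j$ from $j$ new probes with distinct slopes in $[12e,16e]$. Use it in Lemma 5 to raise the level of the current probe from $kb+j-1$ to $kb+j$.

This step uses $1+b(b+1)/2\le b^2$ probes of level $kb$. The additional size is $\sum_{j\le b}O(j2^j)=O(b2^b)$, and all exponents are at most $16^{k+1}e$. The finitely many slopes in the whole recursion are chosen independently of $\kappa$, so (4) can be arranged. This proves the claim, with $S_k=O(b^{2k+1}2^b)$.

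Given a large $m$, take $b=\lfloor(\log_2m)/4\rfloor$ and $k=\lfloor b/\log_2b\rfloor$. Build a decoder of depth 1 on a probe of level $kb$ and slope 1. By Lemma 4, there is a matrix with $O(b2^{3b})\le m$ rows and
$$\delta(A)\ge2^{kb}/16^k=2^{k(b-4)}.$$
Take its direct sum with an identity matrix to obtain exactly $m$ rows. This preserves individual stability. It cannot decrease $\delta$, because certificates restrict to the original block. Finally,
$$k(b-4)=\Big(\frac1{16}-o(1)\Big)\frac{(\log_2m)^2}{\log_2\log_2m}.\qquad∎$$

The growth in Theorem 2 is caused by the diagonal requirement. To see this, recall the standard argument for full Lyapunov matrices (cf. [7, 8]). The operator $\mathcal L_t(X)=A(t)X+XA(t)^T$ is affine in $t$ and acts on the symmetric matrices, a space of dimension $m(m+1)/2$. Its eigenvalues have positive real parts, so its determinant is positive. Hence
$$X(t)=\det(\mathcal L_t)\,\mathcal L_t^{-1}(I)$$
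is a symmetric solution of (1). By Cramer's rule, it is a polynomial of degree at most $m(m+1)/2-1$.

## 3 CONCLUSION

For individually Volterra-Lyapunov stable matrices with two inputs in each of $r$ redundant loops, the elimination of Tong and Su attains the optimal worst-case degree $2^r-1$. A search for diagonal certificates of any smaller degree misses some matrix in this class. Moreover, no degree bound polynomial in the number of rows is possible, although a quadratic bound holds for full Lyapunov matrices.

Two questions remain. We do not know whether Lemma 1 is sharp when loops have three or more inputs. For at most two inputs per loop, the worst-case degree in terms of $m$ lies between the bound of Theorem 2 and $2^m-1$, and its order is undetermined.

## Appendix A. Proof of Lemma 3

By homogeneity, we take $h=1$ throughout.

**Part (i).** Fix a vertex, and choose a solution of each probe with $U_j+V_j=W_j$. We construct $s$ one sign at a time. Given $w=s|(j-1)$, rescale the solution of probe $j$ so that
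$$\alpha_wU_j+\alpha_w^{-1}V_j=1.$$
These rescalings are independent because the probes are disjoint. Set $s_j=+1$ if $\alpha_wU_j\le1/2$, and $s_j=-1$ otherwise.

Assign $y_w,z_w$ as in the statement. For every $w$ of length $j-1$, set $Z_w=\alpha_wU_j+\alpha_w^{-1}V_j$. Then (6), (7) and the first inequality in (8) hold. All summands of $P_w$ and $Q_w$ are non-negative.

If $w$ is a prefix of $s$, then $Z_w=1$ and $P_w=Q_w=0$. The second inequality in (8) is an equality, and (9) follows from the choice of $s_j$.

Otherwise, let $k\le j-1$ be the first position at which $w$ and $s$ differ. Then
$$|c_w-c_{s|(j-1)}|\le\frac{2\kappa^k}{1-\kappa},\qquad e_j\le e_{k+1}.$$
Hence $\alpha_w/\alpha_{s|(j-1)}$ lies in $[4/M_k,M_k/4]$, and so does $Z_w$. Since $w|k$ is not a prefix of $s$, we also have $Q_w\ge M_k/3$ and $P_w\ge M_k/4$. Thus $1/Z_w\le1+Q_w$, and both left sides in (9) are at most $3/2+M_k/4\le2+P_w$.

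**Part (ii).** By (6), $f_w\ge0$ and
$$1-z_w\le\frac1{z_w}-1\le1-\frac1{y_w}\le f_w.\tag{12}$$

**Part (iii).** We use induction on $j$, and put $\varepsilon=\varepsilon_{l+j-1}$. For $1\le k\le j-1$, the inclusion $\tau\in I_{\xi(w|k)}$ gives
$$w_k\big(\tau-c_{\xi(w|(k-1))}\big)\ge(1-2\kappa)\kappa^{l+k}.$$
The induction hypothesis and (4) therefore imply
$$M_kf_{w|k}=O\Big(R^{-[(1-2\kappa)e_k-e_{k+1}/(1-\kappa)]\kappa^{l+k}}\Big)=O(\varepsilon_{l+k})=O(\varepsilon).$$
By (12), it follows that $P_w\le O(\varepsilon)$ and $0\le Q_w\le O(\varepsilon)$. For $j=1$ these bounds hold because the sums are empty.

Write $\tilde U=\alpha_wU_j$ and $\tilde V=\alpha_w^{-1}V_j$. By (8) and (P2),
$$\frac1{1+Q_w}\le Z_w\le\tilde U+\tilde V+(\alpha_w+\alpha_w^{-1})(W_j-U_j-V_j)\le(1+O(\varepsilon_l))(\tilde U+\tilde V).$$
Thus $\tilde U+\tilde V\ge1-O(\varepsilon)$. Substituting in (9), we obtain
$$f_{w-}\le1-\tilde U+O(\varepsilon)\le\frac{\tilde V}{\tilde U+\tilde V}+O(\varepsilon),\qquad f_{w+}\le\frac{\tilde U}{\tilde U+\tilde V}+O(\varepsilon).$$

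Since $c_{\xi w}=c_\xi+\kappa^lc_w$, property (P2) gives $\tilde V/\tilde U\asymp R^{e_j(\tau-c_{\xi w})}$. The two fractions therefore satisfy the required bounds. Finally, $|\tau-c_{\xi w}|\le2\kappa^{l+j}$ and (4) give
$$\varepsilon\le R^{-e_j|\tau-c_{\xi w}|},$$
so the error terms satisfy them as well. ∎

## Appendix B. Proof of Lemma 5

Let $(U,V,W)$ be the given probe, and let $h,z_w$ be the variables of the decoder. For words $w$ of length $j$, put
$$\beta=R^{e\kappa^{l+j}},\qquad\beta_w=\beta^{-w_j},\qquad M=4\beta^2.$$
Add variables $V'$, $W'$ and $X_w$ for $|w|=j$. Impose
$$h\le W,\qquad W\le h,\qquad U+V'\le W',\tag{13}$$
and, for every such $w$,
$$U+X_w\le W+M(W-z_w),\tag{14}$$
$$\beta_wV/V'\le1+M(1-V/X_w),\tag{15}$$
$$W'\le(W-V)+\beta_w(W-U)+M(W-z_w).\tag{16}$$
After dividing (15) by $V$ and moving negative summands to the left, these constraints have the forms (2). The added size is $O(2^j)$. We show that $(U,V',W')$ is the required probe.

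**Property (P1).** At a vertex, take a solution of the given probe with $U+V=W=1$. Take the decoder solution of Lemma 3(i) with $h=1$, and let $s$ be its word. Set
$$V'=\beta_sV,\qquad W'=U+V',\qquad X_s=V,\qquad X_w=2V\quad(w\ne s).$$
Then (13) holds, and (14)–(16) are equalities for $w=s$. For $w\ne s$ we have $z_w=3/4$. In this case (14), (15) and (16) follow, respectively, from
$$U+2V\le2\le1+M/4,\qquad\beta_w/\beta_s\le\beta^2\le1+M/2,\qquad W'\le\beta\le M/4.$$

**Property (P2).** Let $|\xi|=l$, $|w|=j$, $\tau\in I_{\xi w}$ and $t\in\mathcal B(\tau)$. Take any solution and normalize it so that $h=W=1$. Put $c=c_{\xi(w|(j-1))}$ and $\eta=\beta^{-11}$. By (4), $\varepsilon_{l+j-1}\le\eta$. Hence the given probe satisfies
$$0\le1-U-V=O(\eta),\qquad V/U\asymp R^{e(\tau-c)}.$$
Since $|\tau-c|\le2\kappa^{l+j}$, we have $U,V\le1$ and $1/U,\,1/V=O(\beta^2)$.

We also have $w_j(\tau-c)\ge(1-2\kappa)\kappa^{l+j}$ and $(1-2\kappa)e_j\ge11e$. Lemma 3 therefore gives
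$$1-z_w\le f_w=O(\eta).$$
By (14), $X_w\le V+O(\beta^2\eta)$, and so $1-V/X_w\le O(\beta^4\eta)$. Inequality (15) now yields
$$V'\ge\frac{\beta_wV}{1+O(\beta^6\eta)}\ge\beta_wV-O(\beta^7\eta).$$
On the other hand, (13) and (16) yield
$$U+V'\le W'\le U+\beta_wV+O(\beta^2\eta).$$
Combining these bounds gives
$$|V'-\beta_wV|=O(\beta^{-4}),\qquad0\le W'-U-V'=O(\beta^{-4}).$$

Both $U$ and $\beta_wV$ are at least a positive constant times $\beta^{-3}$. Consequently,
$$V'/U\asymp\beta_wR^{e(\tau-c)}=R^{e(\tau-c_{\xi w})},\qquad W'-U-V'\le O(\beta^{-1})\min(U,V').$$
Since $\beta^{-1}\le\varepsilon_{l+j}$, this is (P2) at level $l+j$. ∎

## References

[1] G. W. Cross. Three types of matrix stability. *Linear Algebra and its Applications*, 20:253–263, 1978.

[2] P. J. Campo and M. Morari. Achievable closed-loop properties of systems under decentralized control: Conditions involving the steady-state gain. *IEEE Transactions on Automatic Control*, 39:932–943, 1994.

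[3] S. W. Su. Special stable matrices and their non-square counterpart. arXiv:2401.00367.

[4] Y. Tong and S. W. Su. Sufficient D-stability conditions for non-square matrices. arXiv:2406.15440.

[5] Y. Tong and S. W. Su. Feasible pairings for decentralized integral controllability of non-square systems. arXiv:2603.01076.

[6] P.-A. Bliman. An existence result for polynomial solutions of parameter-dependent LMIs. *Systems & Control Letters*, 51:165–169, 2004.

[7] D. Henrion, D. Arzelier, D. Peaucelle, and J.-B. Lasserre. On parameter-dependent Lyapunov functions for robust stability of linear systems. *Proceedings of the IEEE Conference on Decision and Control*, 2004.

[8] G. Chesi, A. Garulli, A. Tesi, and A. Vicino. Polynomially parameter-dependent Lyapunov functions for robust stability of polytopic systems: An LMI approach. *IEEE Transactions on Automatic Control*, 50:365–370, 2005.

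[9] P. Mason, U. Boscain, and Y. Chitour. Common polynomial Lyapunov functions for linear switched systems. arXiv:math/0403209.

[10] A. A. Ahmadi and R. Jungers. Lower bounds on complexity of Lyapunov functions for switched linear systems. arXiv:1504.03761.

[11] O. Viro. Dequantization of real algebraic geometry on logarithmic paper. *European Congress of Mathematics, Vol. I (Barcelona, 2000)*, Birkhäuser, 2001.
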